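\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Probe}{\operatorname{Probe}}
\newcommand{\Stage}{\operatorname{Stage}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Safe and Optimal Voltage Control Without a Model Using Network Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies inverter-based overvoltage control when the sensitivity matrix of the grid is unknown. Given an estimated model with a known error bound, the online exponential barrier method of Zhang and Zhang guarantees that a point to which it converges is safe. We give a model-free variant in which every applied action is safe and the actions converge globally to the true optimum. We assume linearized power flow, upper voltage limits, a diagonal quadratic cost, and a safe initial action with spare capacity. If the buses whose limits matter host inverters, the optimality gap after $t$ steps is $O((1+\log(n\chi))/(\sigma t))$ times the cost of full actuation. Here $n$ is the number of buses, $\chi$ is the spread of the scaled sensitivities, and $\sigma$ is a feasibility margin. With small, known bounds on nonlinearity, noise and load drift, and enough initial margin, the method stays safe and tracks the optimal cost of a tightened problem. Over the class of symmetric positive sensitivities, we show that one bus without an inverter can force $\Omega(n)$ steps, and that no deterministic method has an exponential rate that is uniform in $n$.
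\end{abstract}

\begin{IEEEkeywords}
Barrier Method, Distribution Systems, Model-Free Control, Reciprocity, Voltage Control
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:intro}

Solar generation can push the voltages of a feeder above their limits. Inverters can correct this quickly by curtailing active power or absorbing reactive power. The cheapest correction solves an optimal power flow problem, but the operator often lacks the network data needed to state that problem.

Feedback methods replace part of the data by measurements. Primal-dual controllers track a regularized optimum and may violate the limits along the way \cite{dallanese}. Safe gradient flows keep the limits during transients \cite{colot,delim}, using a model of the sensitivities. Zhang and Zhang \cite{zhang} combine an exponential barrier with an inaccurate model. Their main result \cite[Thm.~3]{zhang} chooses the barrier weight from a bound on the model error so that, if the iteration converges, its limit is safe. It does not cover the intermediate actions or the cost of the limit, and the accompanying rate \cite[Thm.~4]{zhang} is local. They leave global convergence and time-varying loads open.

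Another line of work learns what is missing. Consistent model chasing bounds the number of voltage violations \cite{yeh}. Grid probing recovers the sensitivities with one experiment per inverter \cite{cavraro}, and data-driven successive linearization fits them on a window at least as long as the input dimension \cite{dong}. Zeroth-order feedback methods \cite{he} and safe black-box methods \cite{usmanova,guo} need no model, but their step counts grow polynomially with the dimension.

In this work we use the symmetry of the network to measure the barrier gradient in two safe experiments, whatever the number of inverters. We combine this with a closed-form update of the barrier weights and obtain three results.
\begin{itemize}
\item Theorem~\ref{thm:main} strengthens the guarantee of \cite{zhang} to safety at every step and global convergence to the true optimum, with no model, error bound or step size. When the relevant buses host inverters, the step count depends only logarithmically on the network size and on the spread of its parameters, for a fixed feasibility margin. Without that placement, safety and convergence remain valid after a number of extra steps linear in the number of inverters.
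\item Theorem~\ref{thm:track} gives safety and tracking under the same placement when the power flow is mildly nonlinear, the readings are noisy and the loads drift. It needs known bounds on these effects and an initial margin.
\item Theorem~\ref{thm:lower} shows that, for general symmetric positive sensitivities, the extra steps are unavoidable and a deterministic rate that is uniform in $n$ cannot be better than polynomial. In particular, any method that treats the constraints as black boxes needs $\Omega(n)$ steps for constant accuracy.
\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first guarantee for this problem that combines safety at every step with near-optimal cost in a logarithmic number of steps.

Several ingredients are borrowed. Obtaining gradients from reciprocity goes back to adjoint networks \cite{director} and is used to train analog circuits \cite{kendall}. Our weight update is in the style of the exponential method of multipliers \cite{tseng}. Without saturation it is the ISRA iteration \cite{isra} applied to the dual, and our Cauchy--Schwarz step is the usual majorization for such updates \cite{lee}. Telescoping a product of updates to bound an averaged iterate follows \cite{cohen}. Related scale-free rates are known for Poisson likelihoods \cite{zhao} and, by a coordinate method, for nonnegative least squares \cite{diak}. Our contributions are the potential inequality of Lemma~\ref{lem:pot}, which handles saturation and changing demands, and the safe controller built on it.

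Section~\ref{Sec:problem} sets up the problem and Section~\ref{Sec:alg} describes the controller. The guarantees and lower bounds are proved in Section~\ref{Sec:theory}. Section~\ref{Sec:example} works through an example, and Section~\ref{Sec:conclu} lists open questions.

\section{Modeling and Problem Formulation}
\label{Sec:problem}

\subsection{Modeling of distribution systems}

The network has a slack bus and $n$ other buses. As in \cite{zhang}, we use the linearized power flow \cite{bolognani}
\begin{equation}
\mb x=\mb B\mb u+\mb e,\qquad \mb B=[\mb R\ \ \mb X].
\label{eq:model}
\end{equation}
Here $\mb x\in\R^n$ holds the voltage deviations, $\mb u=(\mb u^p,\mb u^q)$ holds the inverter adjustments, and $\mb e$ is the deviation without control. The matrices $\mb R$ and $\mb X$ are symmetric and have positive entries. These are the only properties we use, so a meshed network that has them is also covered.

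Inequalities and minima of vectors are entrywise. We write $\mb v\in e^{\pm\zeta}\mb v'$ for $e^{-\zeta}\mb v'\le\mb v\le e^{\zeta}\mb v'$.

\subsection{Optimal voltage control}

The goal is to minimize $c(\mb u)$ subject to $\mb x\le\bar{\mb x}$ and $\underline{\mb u}\le\mb u\le\bar{\mb u}$, where $\underline{\mb u}\le\mb 0\le\bar{\mb u}$. The cost is that of \cite{zhang}.

\smallskip\noindent\textbf{Assumption 1}: $c(\mb u)=\frac12\mb u^T\mb Q\mb u$, where $\mb Q$ is diagonal with entries $Q_j>0$.
\smallskip

Replacing $\mb u$ by $\min\{\mb u,\mb 0\}$ raises neither the cost nor any voltage, so we may take $\bar{\mb u}=\mb 0$. Put $\mb z=-\mb u$, $\mb h=-\underline{\mb u}$ and $\mb d=\mb e-\bar{\mb x}$. We keep only the set $J$ of coordinates with $h_j>0$, and let $S$ be the set of buses that own them. The problem becomes
\begin{equation}
\min_{\mb 0\le\mb z\le\mb h}\ c(\mb z)\quad\text{subject to}\quad \mb B\mb z\ge\mb d .
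\label{eq:prob}
\end{equation}
Its solution is $\mb z^*$ and its value is $c^*$. An action is \emph{safe} if it is feasible for \eqref{eq:prob}.

\smallskip\noindent\textbf{Assumption 2}: A safe action $\mb a$ is known, with $a_j<h_j$ for all $j\in J$.
\smallskip

The partial curtailment that initializes the algorithm of \cite{zhang} is such an action. The next assumption is additional, and is needed only for the fast rate.

\smallskip\noindent\textbf{Assumption 3}: There is a known set $I$ of buses, each with adjustable active and reactive power, such that an action in $[\mb 0,\mb h]$ that meets the limits on $I$ meets all the limits.
\smallskip

This holds if every bus at risk of overvoltage has such an inverter. It also holds for any placement of such inverters if the lines share one $r/x$ ratio, the buses share one nonnegative limit, and the remaining buses only consume. In that case $\mb R^{-1}$ is a grounded Laplacian and $\mb R^{-1}\mb x\le\mb 0$ outside $S$. By the maximum principle, the highest voltage occurs in $S$ or at the slack bus.

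At each step $t=1,2,\dots$ the controller applies an action $\mb z(t)$ and reads the voltages on $S$. It knows $\mb Q,\mb h,\bar{\mb x},\mb a$ and $I$, but neither $\mb B$ nor $\mb e$.

For a demand $\mb g\in\R^I$, define the nondecreasing function
\[
V(\mb g)=\min\{c(\mb z):\ \mb 0\le\mb z\le\mb h,\ \mb B\mb z\ge\mb g\text{ on }I\},
\]
so that $c^*=V(\mb d)$. Let $\mb H=\mb B\mb h$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme values of $B_{ij}/(Q_jh_j)$ over $i\in I$ and $j\in J$. Put
\begin{gather*}
\chi=\gamma_{\max}/\gamma_{\min},\qquad \Lambda=1+\ln(n\chi),\\
\sigma=\min\Big\{1,\ \min_{i\in I:\,d_i>0}\ln(H_i/d_i)\Big\}.
\end{gather*}
We have $\sigma>0$ because $\mb H>\mb B\mb a\ge\mb d$.

\section{Algorithm}
\label{Sec:alg}

The barrier cost of \cite{zhang} is $c+\sum_i(\alpha_i/\beta_i)e^{\beta_i(x_i-\bar x_i)}$. Its minimizer over the box satisfies
\begin{equation}
\alpha_i'=\alpha_ie^{\beta_i(x_i-\bar x_i)},\qquad
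\mb z=\min\{\mb h,\mb Q^{-1}\mb B^T\al'\}.
\label{eq:barrier}
\end{equation}
We alternate between these two equations, keeping $\al'$ as the next weight. Both are evaluated through safe experiments.

\emph{Safe probes.} Given a safe incumbent $\mb w$ and an amplitude $\theta\in(0,1]$, the base point is $\mb o=(1-\theta)\mb w+\theta\mb a$. For a nonzero $\mb v\ge\mb 0$, let
\[
\tau=\theta\min_{j:\,v_j>0}(h_j-a_j)/v_j .
\]
The operation $\Probe(\mb v)$ applies $\mb o$, then applies $\mb o+\tau\mb v$, and returns the drop in the readings divided by $\tau$. Under \eqref{eq:model} it returns $\mb B\mb v$ on $S$. For $\mb v=\mb 0$ it applies $\mb o$ twice and returns $\mb 0$. Every action that a probe applies has the form
\begin{equation}
\mb z=(1-\theta)\mb w+\theta\mb a',\qquad \mb a\le\mb a'\le\mb h .
\label{eq:form}
\end{equation}

\emph{Measuring the gradient.} Let $\al\ge\mb 0$ be supported on $I$. By symmetry, $\mb B^T\al=(\mb R\al,\mb X\al)$. Hence, on $J$,
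\begin{equation}
\mb B^T\al=\big(\Probe(\al,\mb 0),\ \Probe(\mb 0,\al)\big).
\label{eq:echo}
\end{equation}
In words, the weights are played into the grid once as active power and once as reactive power. Each inverter then reads its own components of the gradient from its own voltage.

\emph{Updating the weights.} We aim at a voltage reduction $D_i$ slightly above $d_i$, which amounts to the tighter limit $e_i-D_i$. A candidate action with reduction $y_i$ exceeds this limit by $D_i-y_i$. We choose the curvature $\beta_i=(\ln D_i-\ln y_i)/(D_i-y_i)$. The first equation of \eqref{eq:barrier} then reads $\alpha_i'=\alpha_iD_i/y_i$.

Algorithm~\ref{alg:stage} repeats these operations until the average candidate is verified to meet the demand. The candidates $\mb z^k$ may be unsafe, but they are only used as probe directions. Each round takes three probes, or six steps. Algorithm~\ref{alg:main} runs stages of increasing accuracy.

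\begin{algorithm}[t]
\caption{$\Stage(\mb w,\theta,\mb g,\delta)$}
\label{alg:stage}
\begin{algorithmic}
\STATE \textbf{Input}: incumbent $\mb w$, amplitude $\theta$, demand $\mb g$, slack $\delta>0$
\STATE \textbf{(s1)} Let $I_+=\{i\in I:g_i>0\}$. If $I_+=\emptyset$, return $\mb 0$. Set $\mb D=e^{\delta}\mb g$, and set $\al^0$ to $1$ on $I_+$ and $0$ elsewhere
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{(s2)} Measure $\mb s^k=\mb B^T\al^k$ by \eqref{eq:echo}
\STATE \textbf{(s3)} Set $\mb z^k=\mb Q^{-1}\mb s^k$ if $k=0$, and $\mb z^k=\min\{\mb h,\mb Q^{-1}\mb s^k\}$ otherwise
\STATE \textbf{(s4)} Measure $\mb y^k=\Probe(\mb z^k)$
\STATE \textbf{(s5)} Set $\alpha_i^{k+1}=\alpha_i^kD_i/y_i^k$ for $i\in I_+$
\IF{$k\ge1$ and $\frac1k\sum_{l=1}^k\mb y^l\ge\mb g$ on $I_+$}
\STATE Return $\frac1k\sum_{l=1}^k\mb z^l$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Model-Free Exponential Barrier Method}
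\label{alg:main}
\begin{algorithmic}
\STATE Set $\mb w=\mb a$ and $\theta=1$. Call $\Probe(\mb a)$ and $\Probe(\mb h)$ to obtain $\mb d=\mb x(\mb a)-\bar{\mb x}+\mb B\mb a$ and $\mb H$ on $I$, and compute $\sigma$
\STATE If $\mb d\le\mb 0$ on $I$, apply $\mb 0$ from now on
\FOR{$\ell=0,1,2,\dots$}
\STATE $\mb w\leftarrow\Stage(\mb w,\,2^{-\ell},\,\mb d,\,\sigma2^{-\ell})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Optimality Analysis and Safety Guarantee}
\label{Sec:theory}

We first treat the linear model with exact readings. We then allow nonlinearity, noise and drift, and finish with the lower bounds.

\begin{theorem}
\label{thm:main}
(Safety and global optimality) Under model \eqref{eq:model} and Assumptions 1--3, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] Every applied action, including every probe, is safe.
\item[(ii)] For every $t\ge1$,
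\[
c(\mb z(t)-\mb z^*)\le c(\mb z(t))-c^*\le\frac{108\,\Lambda}{\sigma t}\,c(\mb h).
\]
\item[(iii)] Let $\delta=\sigma2^{-\ell}$. Stage $\ell$ ends by step $36\Lambda/\delta$ and returns a safe $\mb w$ with $c(\mb w)\le V(e^{\delta}\mb d)$. If $e^\delta\mb z^*\le\mb h$, then $c(\mb w)\le e^{2\delta}c^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mb d\le\mb 0$ on $I$, then $\mb z^*=\mb 0$, the first four actions lie in $[\mb a,\mb h]$, and the claims are immediate. Assume otherwise.

The definition of $\sigma$ gives $e^\delta\mb d\le\mb H$ on $I$ for all $\delta\le\sigma$. So Lemma~\ref{lem:stage} below applies to every stage with $\zeta=0$. It shows that the returned $\mb w$ has $\mb B\mb w\ge\mb d$ on $I$ and $c(\mb w)\le V(e^\delta\mb d)$. By Assumption 3, every incumbent is safe. The safe set is convex and is closed under increasing the action within the box. Hence \eqref{eq:form} proves (i).

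By the same lemma, stage $\ell$ takes at most $6(\lceil\Lambda/\delta\rceil+1)\le18\Lambda2^\ell/\sigma$ steps. It therefore ends by step
\begin{equation}
4+18(\Lambda/\sigma)(2^{\ell+1}-1)\le36\Lambda2^{\ell}/\sigma .
\label{eq:time}
\end{equation}
If $e^\delta\mb z^*\le\mb h$, this action is feasible for $V(e^\delta\mb d)$ and costs $e^{2\delta}c^*$. This proves (iii).

For (ii), let $\lambda\in[0,1]$. At each $i\in I$ with $d_i>0$, the action $(1-\lambda)\mb z^*+\lambda\mb h$ gives a reduction of at least
\[
(1-\lambda+\lambda e^\sigma)d_i\ge e^{\lambda\sigma}d_i .
\]
By convexity, $V(e^{\lambda\sigma}\mb d)\le c^*+\lambda c(\mb h)$. Thus the incumbent used in stage $\ell\ge1$ costs at most $c^*+2^{1-\ell}c(\mb h)$. By \eqref{eq:form}, every action in that stage costs at most $c^*+3\cdot2^{-\ell}c(\mb h)$. This bound also holds in stage $0$ and in the first four steps, with $\ell=0$, since no action costs more than $c(\mb h)$. Now \eqref{eq:time} gives $2^{-\ell}\le36\Lambda/(\sigma t)$, and the right inequality follows. The left one holds because $\mb z(t)$ is feasible, so $(\mb Q\mb z^*)^T(\mb z(t)-\mb z^*)\ge0$.
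\end{proof}

The two lemmas use the following notation. For weights $\al$ that are positive on a nonempty set $I_+\subseteq I$ and zero elsewhere, let $\mb s=\mb B^T\al$ and
\begin{gather*}
\mb z(\al)=\min\{\mb h,\mb Q^{-1}\mb s\},\qquad \mb y(\al)=\mb B\mb z(\al),\\
\Phi(\al)=\sum_{j\in J}h_j\max\{s_j-Q_jh_j,\,0\}.
\end{gather*}
The potential $\Phi$ measures how far the inverters are driven past saturation. It does not depend on the demand, which is why errors will not accumulate.

\begin{lemma}
\label{lem:pot}
Let $0<D_i'\le H_i$ and $\alpha_i^+=\alpha_iD_i'/y_i(\al)$ for $i\in I_+$, with $D_i'=\alpha_i^+=0$ elsewhere. Then
\[
c(\mb z(\al^+))+\Phi(\al^+)\le V(\mb D')+\Phi(\al).
\]
\end{lemma}

\begin{proof}
Write $\mb s,\mb z,\mb y$ for the quantities at $\al$, and $\mb s^+,\mb z^+$ for those at $\al^+$. Let $\mb z^\circ$ attain $V(\mb D')$. Sums over $i$ run over $I_+$. The Cauchy--Schwarz inequality gives
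\[
(s_j^+)^2\le s_j\sum_iB_{ij}(\alpha_i^+)^2/\alpha_i .
\]
Multiplying by $z_j/s_j$ and summing over $j$ yields
\begin{equation}
\sum_j\frac{z_j}{s_j}(s_j^+)^2\le\sum_i\frac{y_i}{\alpha_i}(\alpha_i^+)^2=\sum_iD_i'\alpha_i^+\le(\mb s^+)^T\mb z^\circ .
\label{eq:cs}
\end{equation}
The point $\mb z^+$ minimizes $c(\cdot)-(\mb s^+)^T(\cdot)$ over the box. Put $\omega_j(r)=\min\{1/Q_j,h_j/r\}$, so that $z_j=s_j\omega_j(s_j)$ and $z_j^+=s_j^+\omega_j(s_j^+)$. Then \eqref{eq:cs} gives
\begin{align*}
c(\mb z^+)-V(\mb D')&\le(\mb s^+)^T(\mb z^+-\mb z^\circ)\\
&\le\sum_j(s_j^+)^2\big(\omega_j(s_j^+)-\omega_j(s_j)\big)\\
&=\sum_j\int_{s_j^+}^{s_j}\Big(\frac{s_j^+}{r}\Big)^2h_j\,\mb 1\{r>Q_jh_j\}\,dr .
\end{align*}
If $s_j\ge s_j^+$, the factor $(s_j^+/r)^2$ is at most $1$. If $s_j<s_j^+$, it is at least $1$ and the integral is oriented negatively. In both cases, replacing the factor by $1$ gives an upper bound. The resulting sum is $\Phi(\al)-\Phi(\al^+)$.
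\end{proof}

\begin{lemma}
\label{lem:stage}
Suppose that every call $\Probe(\mb v)$ in Algorithm~\ref{alg:stage} returns a vector in $e^{\pm\zeta}\mb B\mb v$ on $S$, and that $e^{\delta+2\zeta}\mb g\le\mb H$ on $I$. Then the stage stops with $k\le\lceil(\Lambda+4\zeta)/\delta\rceil$. Its output $\bar{\mb z}$ lies in $[\mb 0,\mb h]$ and satisfies
\[
\mb B\bar{\mb z}\ge e^{-\zeta}\mb g\ \text{ on }I,\qquad c(\bar{\mb z})\le e^{2\zeta}\,V(e^{\delta+2\zeta}\mb g).
\]
\end{lemma}

\begin{proof}
The case $I_+=\emptyset$ is trivial. Round $0$ is not clipped, so multiplying $\al^0,\mb s^0,\mb z^0,\mb y^0$ by a common factor changes neither $\al^1$ nor the relative errors. We may therefore assume $\alpha_i^0=1/(n\gamma_{\max})$ on $I_+$. Then $\mb Q^{-1}\mb B^T\al^0\le\mb h$ and $\Phi(\al^0)=0$.

For all $k\ge0$ we now have $\mb z^k\in e^{\pm\zeta}\mb z(\al^k)$ and $\mb y^k\in e^{\pm2\zeta}\mb y(\al^k)$. So on $I_+$ the update can be written as
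\[
\alpha_i^{k+1}=\alpha_i^kD_i^k/y_i(\al^k),\qquad D_i^k\in e^{\pm2\zeta}D_i,\quad D_i^k\le H_i .
\]

\emph{Cost.} Summing Lemma~\ref{lem:pot} over rounds $0,\dots,k-1$ gives
\[
\sum_{l=1}^kc(\mb z(\al^l))\le k\,V(e^{2\zeta}\mb D).
\]
The cost bound follows from $c(\mb z^l)\le e^{2\zeta}c(\mb z(\al^l))$ and convexity.

\emph{Feasibility.} The stopping rule and $\mb y^l\le e^\zeta\mb B\mb z^l$ give $\mb B\bar{\mb z}\ge e^{-\zeta}\mb g$ on $I_+$. On the rest of $I$ we have $g_i\le0$.

\emph{Termination.} Fix $i\in I_+$. Since $s_j\ge B_{ij}\alpha_i$, we have $z_j(\al)\ge h_j\min\{1,\gamma_{\min}\alpha_i\}$ for every $j$. Hence $y_i(\al)\ge H_i\min\{1,\gamma_{\min}\alpha_i\}$, and
\[
\alpha_i^{k+1}\le\frac{D_i^k}{H_i}\max\Big\{\alpha_i^k,\frac1{\gamma_{\min}}\Big\}.
\]
By induction, $\alpha_i^k\le1/\gamma_{\min}$ for all $k$. Using also $y_i(\al^0)\le H_i$, we obtain
\[
\alpha_i^{k+1}\le\frac{e^{2\zeta}D_i}{\gamma_{\min}H_i},\qquad
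\alpha_i^1\ge\frac{e^{-2\zeta}D_i}{n\gamma_{\max}H_i}.
\]
The updates (s5) telescope, so
\[
\prod_{l=1}^k\frac{y_i^l}{D_i}=\frac{\alpha_i^1}{\alpha_i^{k+1}}\ge e^{-\Lambda-4\zeta}.
\]
By the AM--GM inequality, the mean of $y_i^1,\dots,y_i^k$ is at least $e^{\delta-(\Lambda+4\zeta)/k}g_i$. This is at least $g_i$ once $k\ge(\Lambda+4\zeta)/\delta$.
\end{proof}

Probing a unit vector safely measures one column of $\mb B$, as in \cite{cavraro}. This has two consequences. First, if one such probe is added to each round, the constants in Theorem~\ref{thm:main} grow by at most a factor $4/3$, and $\mb z^*$ itself can be applied after $|J|$ rounds. The local exponential convergence of \cite{zhang} is then replaced by finite termination at the optimum. Second, if Assumption 3 fails but all voltages are read, as in \cite{zhang}, one can measure all columns first, in $2|J|$ safe steps. Safety and convergence to $\mb z^*$ thus need only Assumptions 1--2.

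We next drop linearity, exact readings and constant loads. The box $[\mb 0,\mb h]$ stays fixed.

\smallskip\noindent\textbf{Assumption 4}: At step $t$ the voltages are $\mb x_t(\mb z)$. Each reading has error at most $\nu$, and $\|\mb x_{t+1}(\mb z)-\mb x_t(\mb z)\|_\infty\le\nu$ for all $\mb z$. For some unknown $\mb B$ with symmetric, entrywise positive blocks,
\begin{equation}
\mb x_t(\mb z)-\mb x_t(\mb z')\in e^{\pm\zeta_0}\mb B(\mb z'-\mb z)
\label{eq:nonlin}
\end{equation}
whenever $\mb 0\le\mb z\le\mb z'\le\mb h$. Assumption 3 holds for every $\mb x_t$ with the same $I$. The controller knows $\nu$, $\zeta_0$, a bound $\bar\Lambda\ge\Lambda$, and a number $\varrho$ with $0<\varrho\le\min_{i\in S,j\in J}B_{ij}(h_j-a_j)$.
\smallskip

Condition \eqref{eq:nonlin} holds for an AC power flow whose Jacobian stays entrywise within a factor $e^{\pm\zeta_0}$ of $\mb B$ on the box. Fix $\delta>0$ and $T$ with
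\begin{equation}
\max\{2\zeta_0,\,3\sqrt{\nu/\varrho}\}\le\delta\le1/20,\qquad T=8\bar\Lambda/\delta .
\label{eq:delta}
\end{equation}
The \emph{tracking controller} starts from $\mb w=\mb a$, uses $\theta=\delta$, and repeats the following epoch. It calls $\Probe(\mb o)$, which gives a reading $\tilde{\mb x}$ at $\mb o$ and a returned value $\tilde{\mb y}$. It then sets
\begin{equation}
\begin{aligned}
\mb d^+&=\tilde{\mb x}-\bar{\mb x}+e^{2\delta}\tilde{\mb y}+2T\nu\mb 1,\\
\mb w&\leftarrow\Stage(\mb w,\delta,e^{2\delta}\mb d^+,\delta).
\end{aligned}
\label{eq:epoch}
\end{equation}
The benchmark is the global optimum of the current, possibly nonconvex, problem with limits tightened by $\mu$:
\[
c_t^*(\mu)=\min\{c(\mb z):\ \mb 0\le\mb z\le\mb h,\ \mb x_t(\mb z)\le\bar{\mb x}-\mu\mb 1\text{ on }I\}.
\]

\begin{theorem}
\label{thm:track}
(Safe tracking) Let Assumptions 1 and 4 and condition \eqref{eq:delta} hold. Put $Y=\max_{i\in I}H_i$ and $\mu=\delta(14Y+4\bar\Lambda\varrho)$. Suppose that $\mb 0\le\mb a<\mb h$ and that $\mb x_t(\mb a)\le\bar{\mb x}-\mu\mb 1$ on $I$ for all $t$. Then the tracking controller satisfies $\mb x_t(\mb z(t))\le\bar{\mb x}$ at every step and every bus. Moreover, for all $t>T$,
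\[
c(\mb z(t))\le e^{2\delta}c_t^*(\mu)+\delta\,c(\mb h).
\]
\end{theorem}

\begin{proof}
\emph{Probe accuracy.} For $\mb v\ne\mb 0$, some coordinate of $\tau\mb v$ equals $\delta(h_j-a_j)$, so $\tau\mb B\mb v\ge\delta\varrho\mb 1$ on $S$. Noise and drift change the measured drop by at most $3\nu\le\delta^2\varrho/3$. Thus each returned entry, divided by the entry of $\mb B\mb v$, lies in
\[
[e^{-\delta/2}-\delta/3,\ e^{\delta/2}+\delta/3]\subseteq[e^{-\delta},e^{\delta}].
\]
The accuracy hypothesis of Lemma~\ref{lem:stage} therefore holds with $\zeta=\delta$.

\emph{Certificates.} From here on, inequalities between voltages are read on $I$. Let $\mb d_t=\mb x_t(\mb 0)-\bar{\mb x}$. Call $\mb z$ \emph{certified at $t$} if $e^{-\delta}\mb B\mb z\ge\mb d_t$. By \eqref{eq:nonlin} and Assumption 3, a certified action meets all limits. Also by \eqref{eq:nonlin}, every $\mb z$ that is feasible for $c_t^*(\mu)$ satisfies
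\begin{equation}
\mb d_t+\mu\mb 1\le e^\delta\mb B\mb z .
\label{eq:bench}
\end{equation}
This applies to $\mb a$. Since $(e^\delta-e^{-\delta})Y\le\mu$, the action $\mb a$ is certified at all times.

\emph{Demand estimate.} Consider an epoch that starts at step $t_0$, and let $t_0\le t\le t_0+2T-1$. Both $\tilde{\mb y}$ and $\mb x_{t_0}(\mb 0)-\mb x_{t_0}(\mb o)$ lie in $e^{\pm\delta}\mb B\mb o$. Hence the entries of
\[
e^{2\delta}\tilde{\mb y}-\big(\mb x_{t_0}(\mb 0)-\mb x_{t_0}(\mb o)\big)
\]
lie between $0$ and $(e^{3\delta}-e^{-\delta})Y\le5\delta Y$. The error in $\tilde{\mb x}$ and the drift from $t_0$ to $t$ add up to at most $2T\nu$. Since $4T\nu\le4\delta\bar\Lambda\varrho$, we get
\begin{equation}
\mb d_t\le\mb d^+\le\mb d_t+(\mu-9\delta Y)\mb 1 .
\label{eq:sandwich}
\end{equation}
By \eqref{eq:bench} for $\mb a$, this implies $\mb d^+\le e^\delta Y\mb 1$. As $(e^{6\delta}-1)e^\delta\le9\delta$, it follows that $e^{6\delta}\mb d^+\le\mb d_t+\mu\mb 1$. Using \eqref{eq:bench} again,
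\[
e^{5\delta}\mb d^+\le\mb B\mb a\le\mb H,\qquad V(e^{5\delta}\mb d^+)\le c_t^*(\mu).
\]

\emph{Conclusion.} Lemma~\ref{lem:stage} now applies to \eqref{eq:epoch}. The epoch lasts at most $2+6(\bar\Lambda/\delta+6)\le T$ steps, so the next epoch lies within the range of $t$ above. The new incumbent satisfies $e^{-\delta}\mb B\mb w\ge\mb d^+\ge\mb d_t$ and $c(\mb w)\le e^{2\delta}c_t^*(\mu)$ throughout that next epoch. The certified set is convex and closed under increasing the action. So \eqref{eq:form} gives safety in every epoch, and gives the cost bound in every epoch after the first.
\end{proof}

For fixed $\varrho$, $Y$ and $\bar\Lambda$, both the tightening and the excess cost can thus be made $O(\zeta_0+\sqrt\nu)$. We have not optimized the constants, and we do not claim that the square root is necessary.

The last theorem shows what cannot be improved under our hypotheses on $\mb R$ and $\mb X$. Its instances need not come from radial feeders. Part (i) uses the truncated Gaussian technique of \cite{heinrich}, and part (ii) adapts the chain construction of \cite{nesterov} to entrywise positive matrices.

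\begin{theorem}
\label{thm:lower}
(Lower bounds) Consider model \eqref{eq:model} with symmetric, entrywise positive $\mb R$ and $\mb X$. The controller may read all voltages exactly and may apply unsafe actions.
\begin{enumerate}
\item[(i)] For $n\ge3$ and any randomized controller, there is an instance satisfying Assumptions 1--2, with only one bus lacking an inverter, on which the following holds. With probability at least $1-e^{-(n-1)/5}$, every safe action among the first $n-2$ costs more than $1.005\,c^*$.
\item[(ii)] For $K\ge2$, $n\ge8K$ and any deterministic controller, there is an instance satisfying Assumptions 1--3, with $\chi\le3$ and $\sigma=1$, on which every safe action among the first $K$ costs at least $c^*+2^{-18}K^{-5}c(\mb h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let bus $n$ have no inverter, and put $m=|J|=2(n-1)$. For $\mb b=(\mb b^p,\mb b^q)\in[1,5]^m$, take the positive definite matrix
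\[
\mb R=\begin{bmatrix}6n\mb I+\mb 1\mb 1^T&\mb b^p\\(\mb b^p)^T&6n\end{bmatrix},
\]
and define $\mb X$ likewise from $\mb b^q$. Let $\mb Q=\mb I$, $\mb a=\mb 1$, $\mb h=6\cdot\mb 1$, $d_n=m$, and $d_i=0$ for $i<n$. An action $\mb z$ reveals only $\mb b^T\mb z$. The optimum is $m\mb b/\|\mb b\|^2$, with $c^*=m^2/(2\|\mb b\|^2)$.

Fix the controller's random seed. Let $\mb b=3\cdot\mb 1+\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian, and extend the controller arbitrarily to $\mb b\notin[1,5]^m$. Apply Gram--Schmidt to $\mb 1$ and the first $n-2$ actions, adding a new direction whenever an action is linearly dependent on the earlier vectors. This gives an orthonormal basis of a subspace $U$ of dimension $m/2$.

Each basis vector is determined by the inner products of $\boldsymbol\xi$ with the earlier ones. Given all these inner products, the projection $P_{U^\perp}\boldsymbol\xi$ is therefore standard Gaussian in $U^\perp$. The Chernoff bound for a chi-square variable gives
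\[
\Pr\big[\|P_{U^\perp}\boldsymbol\xi\|^2\le m/8\big]\le(e^{3/4}/4)^{m/4}\le e^{-0.15m}.
\]
The event $\mb b\in[1,5]^m$ has probability at least $0.954^m\ge e^{-0.05m}$. Conditioned on it, with probability at least $1-e^{-m/10}$,
\[
\|P_{U^\perp}\mb b\|^2=\|P_{U^\perp}\boldsymbol\xi\|^2>m/8\ge\|\mb b\|^2/200 .
\]
In that case any safe $\mb z\in U$ has $m\le\|P_U\mb b\|\,\|\mb z\|$, so $c(\mb z)>\frac{200}{199}c^*$. Averaging over the seed yields one $\mb b$ with the stated property.

(ii) Put $L=2K$, $\eta=1/(8L)$, $\kappa=1/(16L^3)$ and $\mb v_0=\mb 1/\sqrt n$. We will choose orthonormal vectors $\mb v_1,\dots,\mb v_L$, orthogonal to $\mb v_0$, with $\|\mb v_k\|_\infty\le\sqrt{2/n}$. Let $\mb f_k=\mb v_k-\mb v_{k+1}$ for $k<L$, and $\mb f_L=\mb v_L$. Define
\begin{gather*}
\mb R=\mb v_0\mb v_0^T+\eta\sum_{k\text{ odd}}\mb f_k\mb f_k^T,\quad
\mb X=\mb v_0\mb v_0^T+\eta\sum_{k\text{ even}}\mb f_k\mb f_k^T,\\
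\mb d=2\mb v_0+2\eta\kappa\mb v_1,\quad \mb a=(2\mb v_0,2\mb v_0),\quad \mb h=2\mb a,
\end{gather*}
and $\mb Q=\mb I$. All entries of $\mb B$ lie in $[\frac1{2n},\frac3{2n}]$, so $\chi\le3$. Since $\mb d\le2.1\mb v_0$, $\mb B\mb a=4\mb v_0$ and $\mb H=8\mb v_0$, the action $\mb a$ is safe and $\sigma=1$. Also $c(\mb h)=16$.

Consider the multiplier
\[
\al=\mb v_0+\frac{\kappa}{\eta}\sum_{k=1}^L(L+2-k)\mb v_k .
\]
It is positive, because its coefficients on $\mb v_1,\dots,\mb v_L$ sum to at most $1/2$. With $\kappa_k=\kappa$ for $k<L$ and $\kappa_L=2\kappa$,
\[
\mb B^T\al=\Big(\mb v_0+\sum_{k\text{ odd}}\kappa_k\mb f_k,\ \ \mb v_0+\sum_{k\text{ even}}\kappa_k\mb f_k\Big).
\]
This point lies in the box, since $\mb 1^T\al=\sqrt n$ bounds its entries by $\frac3{2\sqrt n}$. Vectors $\mb f_k$ of equal parity are orthogonal, and $\kappa_k\|\mb f_k\|^2=2\kappa$. Hence $\mb B\mb B^T\al=2\mb v_0+2\eta\kappa\sum_k\mb f_k=\mb d$. By the KKT conditions, $\mb z^*=\mb B^T\al$.

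Fix $\mb v_1$ in advance. After action $t\le K$, choose $\mb v_{t+1}$ orthogonal to $\mb v_0,\dots,\mb v_t$ and to the active and reactive parts of all actions so far. After action $K$, choose the remaining vectors in the same way. Each choice imposes at most $4K\le n/2$ linear equations. A vertex of the corresponding section of $[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$, so normalizing it gives the required bound on $\|\mb v_k\|_\infty$. The response to action $t$ involves only $\mb v_0,\dots,\mb v_{t+1}$, so these choices are consistent with one fixed instance.

Both parts of each of the first $K$ actions are orthogonal to $\mb f_k$ for all $k>K$. Any safe one therefore has
\[
c(\mb z)-c^*\ge\tfrac12\|\mb z-\mb z^*\|^2\ge\tfrac12\sum_{k>K}\kappa_k^2\|\mb f_k\|^2\ge K\kappa^2 .
\]
Finally, $K\kappa^2=2^{-14}K^{-5}=2^{-18}K^{-5}c(\mb h)$.
\end{proof}

\section{Illustrative Example}
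\label{Sec:example}

We report no simulations, and the following calculation can be checked by hand. Take a line feeder with two buses,
\[
\mb R=\mb X=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \mb Q=\mb I,\qquad \mb d=(3,4),
\]
and capacities large enough not to bind. The optimum has all four coordinates equal to $3/4$, with multiplier $(3/4,0)$ and $c^*=9/8$.

\subsection{A fixed inaccurate model}

Let $\hat{\mb B}=[\frac32\mb R\ \ \frac12\mb X]$, which has a relative error of $50\%$. For any barrier parameters, an unsaturated stationary point of the iteration in \cite{zhang} is a combination of the rows of $\hat{\mb B}$. It therefore satisfies $\mb z^p=3\mb z^q$. Splitting $\mb z^p+\mb z^q$ equally would leave the voltages unchanged and multiply the cost by $4/5$. So every such point that is safe costs at least $1.25\,c^*$.

\subsection{One model-free stage}

Run Algorithm~\ref{alg:stage} with $\mb g=\mb d$ and $e^\delta=10/9$. Round $0$ measures $\mb s^0=(2,3,2,3)$ and $\mb y^0=(10,16)$, so $\al^1=\frac{10}9(0.3,0.25)$. Round $1$ gives $\mb z^1=\frac{10}9(0.55,0.8,0.55,0.8)$ and $\mb y^1=(3,43/9)\ge\mb d$. The stage stops after twelve safe steps, and its output costs less than $1.035\,c^*$.

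\section{Conclusion}
\label{Sec:conclu}

For upper voltage limits and diagonal quadratic costs, reciprocity lets an exponential barrier method run without a model. Under linearized power flow and from a safe start with spare capacity, every action is safe and the actions converge to the true optimum. When the relevant buses host inverters, the step count is logarithmic in the network size for fixed accuracy and margin. With known bounds and an initial margin, the method also tolerates small nonlinearity, noise and drift.

The best rate that is uniform in $n$, up to logarithms, remains open between $t^{-1}$ and $t^{-5}$. Simultaneous upper and lower voltage limits also remain open, because our probes rely on the fact that further actuation is always safe.

\begin{thebibliography}{99}
\bibitem{dallanese} E. Dall'Anese and A. Simonetto, ``Optimal power flow pursuit,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, pp.~942--952, 2018.
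\bibitem{colot} A. Colot, Y. Chen, B. Corn\'elusse, J. Cort\'es, and E. Dall'Anese, ``Optimal power flow pursuit via feedback-based safe gradient flow,'' arXiv:2312.12267, 2023.
\bibitem{delim} G. Delimpaltadakis, P. Mestres, J. Cort\'es, and W.~P.~M.~H. Heemels, ``Safe feedback optimization through control barrier functions,'' arXiv:2602.09928, 2026.
\bibitem{zhang} P. Zhang and B. Zhang, ``Optimal voltage control using online exponential barrier method,'' arXiv:2506.10247, 2025.
\bibitem{yeh} C. Yeh, J. Yu, Y. Shi, and A. Wierman, ``Online learning for robust voltage control under uncertain grid topology,'' arXiv:2306.16674, 2023.
\bibitem{cavraro} G. Cavraro and V. Kekatos, ``Graph algorithms for topology identification using power grid probing,'' arXiv:1803.04506, 2018.
\bibitem{dong} Y. Dong, W. Cui, H. Xu, A. Wierman, and S. Low, ``Data-driven successive linearization for optimal voltage control,'' arXiv:2603.10138, 2026.
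\bibitem{he} Z. He, S. Bolognani, J. He, F. D\"orfler, and X. Guan, ``Model-free nonlinear feedback optimization,'' arXiv:2201.02395, 2022.
\bibitem{usmanova} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, ``Log barriers for safe black-box optimization with application to safe reinforcement learning,'' arXiv:2207.10415, 2022.
\bibitem{guo} B. Guo, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, ``Safe zeroth-order convex optimization using quadratic local approximations,'' arXiv:2211.02645, 2022.
\bibitem{director} S.~W. Director and R.~A. Rohrer, ``The generalized adjoint network and network sensitivities,'' \emph{IEEE Trans. Circuit Theory}, vol.~16, no.~3, 1969.
\bibitem{kendall} J. Kendall, R. Pantone, K. Manickavasagam, Y. Bengio, and B. Scellier, ``Training end-to-end analog neural networks with equilibrium propagation,'' arXiv:2006.01981, 2020.
\bibitem{tseng} P. Tseng and D.~P. Bertsekas, ``On the convergence of the exponential multiplier method for convex programming,'' \emph{Math. Program.}, vol.~60, 1993.
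\bibitem{isra} M.~E. Daube-Witherspoon and G. Muehllehner, ``An iterative image space reconstruction algorithm suitable for volume ECT,'' \emph{IEEE Trans. Med. Imag.}, vol.~5, no.~2, 1986.
\bibitem{lee} D.~D. Lee and H.~S. Seung, ``Algorithms for non-negative matrix factorization,'' in \emph{Advances in Neural Information Processing Systems 13}, 2001.
\bibitem{cohen} M.~B. Cohen, B. Cousins, Y.~T. Lee, and X. Yang, ``A near-optimal algorithm for approximating the John ellipsoid,'' in \emph{Proc. Conference on Learning Theory}, 2019.
\bibitem{zhao} R. Zhao, ``Convergence rate analysis of the multiplicative gradient method for PET-type problems,'' arXiv:2109.05601, 2021.
\bibitem{diak} J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, ``A fast scale-invariant algorithm for non-negative least squares with non-negative data,'' arXiv:2203.03808, 2022.
\bibitem{bolognani} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, pp.~163--172, 2016.
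\bibitem{heinrich} S. Heinrich, ``Lower bounds for the complexity of Monte Carlo function approximation,'' \emph{J. Complexity}, vol.~8, 1992.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
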